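\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Controllability and minimal time for interacting crowds
steered by a localized vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a crowd on the torus $\T^d$, $d\geq2$, whose velocity is smooth in
space and depends on the crowd in a nonlocal Lipschitz way. The control is a
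vector field compactly supported in a fixed connected open set. The interaction
may be arbitrarily strong.

Suppose that the control set contains a ball whose radius is the interaction
range. We prove that crowds of all masses up to $m$ are controllable, with a
common time and a common control support, if and only if no uncontrolled crowd
of mass at most $m$, and no lone massless agent, avoids the control set forever.
Controllability is exact for finitely many agents and for smooth positive
densities. It is approximate in $L^1$ for arbitrary densities.

For interactions of any range, we determine the infimum time needed to join all
pairs of configurations, up to a factor two, through a gathering problem for
finite crowds. We compute it exactly for a class of nonlocal slow-down models.
\end{abstract}

\section{Introduction and main results}

A crowd of pedestrians, vehicles or animals can be described microscopically, by
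one differential equation for each agent, or macroscopically, by a continuity
equation for its density. In both descriptions the velocity of an agent depends
on the positions of the others. A controller, on the other hand, can often act
only in a fixed region $\omega$. One then wants to know which configurations can
be reached, and how long this takes.

Duprez, Morancey and Rossi studied both questions in $\R^d$ for agents that do
not interact. In \cite{DMR19} they proved approximate controllability under a
geometric condition: every initial position enters $\omega$ forward in time, and
every final position enters it backward in time. In \cite{DMR20} they expressed
the minimal time through these entrance times. There they present the linear
equation as a first step, and leave velocities depending on the crowd for future
work.

Much less is known with interactions. Piccoli, Rossi and Tr\'elat \cite{PRT}
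drive a kinetic Cucker--Smale model to flocking with a moving control region.
Geshkovski, Rigollet and Ruiz-Balet \cite{GRR} approximately interpolate measures
with controls that are not confined to a fixed region. Goncharova, Pogodaev and
Staritsyn \cite{GPS} locally control finitely many observables. The closest
results are those of Pogodaev and Rossi \cite{PRa,PRb}, who use a fixed region.
They show that, near a solution all of whose agents cross $\omega$, suitable
initial errors of size $\eps$ can be reduced to $O(\eps^{1+\kappa})$ for some
$\kappa>0$. The results of this article are global, and they include exact
controllability.

Interactions raise two difficulties. First, stopping some agents in $\omega$
changes the paths of the others, so entrance times are no longer data of the
problem. It is not even clear what the geometric condition should be. Second, as
stressed in \cite{PRa}, any correction made in $\omega$ disturbs the agents that
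have already left it.

We work on $\T^d=\R^d/\mathbb Z^d$ with $d\geq2$. The control region
$\omega\neq\T^d$ is nonempty, open and connected. We fix $m>0$ and denote by
$\mathcal M$ the set of nonnegative measures on $\T^d$ of mass at most $m$, with
the distance induced by
\[
\|\mu\|_*:=\sup\Big\{\int\varphi\,d\mu:\ \|\varphi\|_\infty\leq1,\
\Lip\varphi\leq1\Big\}.
\]
A crowd $\mu\in\mathcal M$ generates a velocity field $V[\mu]$. The macroscopic
model is
\begin{equation}\label{macro}
\partial_t\mu+\nabla\cdot\big((V[\mu]+u)\mu\big)=0 .
\end{equation}
The microscopic model, for $n$ agents of total mass $\gamma\in(0,m]$, is
\begin{equation}\label{micro}
\dot x_i=V\Big[\frac\gamma n\sum_{j=1}^n\delta_{x_j}\Big](x_i)+u(t,x_i),
\qquad i=1,\dots,n.
\end{equation}
Its empirical measures solve \eqref{macro}. A \emph{configuration} is an ordered
list of $n$ distinct points. The following condition is assumed throughout.

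\begin{cond}[Regularity]\label{c:reg}
There are constants $L\geq1$ and $L_k$ such that, for all
$\mu,\nu\in\mathcal M$ and $k\in\mathbb N$,
\begin{gather}
\|V[\mu]\|_\infty\leq L,\qquad \Lip V[\mu]\leq L,\qquad
\|V[\mu]\|_{C^k}\leq L_k,\label{bounds}\\
\|V[\mu]-V[\nu]\|_\infty\leq L\|\mu-\nu\|_* .\notag
\end{gather}
\end{cond}

It holds for $V[\mu]=v+K*\mu$ with $v$ and $K$ smooth. Given a compact set
$Q\subset\omega$, a \emph{$Q$-control} is a bounded field $u(t,x)$ that is
measurable in $t$, Lipschitz in $x$ uniformly in $t$, and zero for $x\notin Q$.
We study three forms of controllability.

\begin{definition}
Fix $T>0$, a compact set $Q\subset\omega$ and a mass $\gamma\in(0,m]$. In the
following properties, steering is done at time $T$ by $Q$-controls.
\begin{itemize}
\item[$(\mathrm M_n)$] System \eqref{micro} can be steered exactly from any
configuration of $n$ agents to any other.
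\item[$(\mathrm E)$] System \eqref{macro} can be steered exactly from any smooth
positive density of mass $\gamma$ to any other.
\item[$(\mathrm A)$] System \eqref{macro} can be steered from any nonnegative
$L^1$ density of mass $\gamma$ arbitrarily close in $L^1$ to any other.
\end{itemize}
\end{definition}

Some restriction on the densities is needed in $(\mathrm E)$, since the flow is a
homeomorphism.

\subsection{Controllability of interacting crowds}

The geometric condition for interacting crowds is that nobody can hide.

\begin{cond}[Geometric condition]\label{c:geo}\
\begin{enumerate}
\item[(i)] Every integral curve $y:\R\to\T^d$ of $V[0]$ meets $\omega$.
\item[(ii)] Every nonzero solution $\nu:\R\to\mathcal M$ of \eqref{macro} with
$u=0$ satisfies $\nu_t(\omega)>0$ for some $t$.
\end{enumerate}
\end{cond}

This condition involves the uncontrolled dynamics only. Item (ii) asks that
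\emph{some} part of the crowd, however small, be in $\omega$ at some past or
future time. We combine it with an assumption on the range of the interaction.

\begin{cond}[Short range]\label{c:range}
There is $a\in\omega$ such that $V[\nu+c\delta_a]=V[\nu]$ on $\omega^c$ whenever
$c\geq0$ and $\nu,\ \nu+c\delta_a\in\mathcal M$.
\end{cond}

For $V[\mu]=v+K*\mu$, it holds if $K(z)=0$ for $|z|\geq r$ and
$B(a,r)\subset\omega$. It puts no bound on the size of $K$.

\begin{theorem}[Characterization of controllability]\label{th:geo}
Assume Conditions \ref{c:reg} and \ref{c:range}. The following are equivalent.
\begin{enumerate}
\item[(a)] The Geometric Condition \ref{c:geo} holds.
\item[(b)] There are $T,Q$ such that $(\mathrm M_n)$ holds for all $n$ and all
$\gamma\in(0,m]$.
\item[(c)] There are $T,Q$ such that $(\mathrm E)$ holds for all $\gamma\in(0,m]$.
\item[(d)] There are $T,Q$ such that $(\mathrm A)$ holds for all $\gamma\in(0,m]$.
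\end{enumerate}
When they hold, $T$ can be any sufficiently large time.
\end{theorem}

Theorem \ref{th:geo} is proved in Section \ref{s:geo}. It identifies a critical
mass: if item (i) holds, controllability is first lost at the mass of the
lightest crowd that can hide (Remark \ref{r:crit}). For forces that obey the law
of action and reaction, there may be no such mass. We write $x^{(1)}$ for the
first coordinate of $x$.

\begin{corollary}\label{co:odd}
Let $V[\mu]=v+K*\mu$ with $v,K$ smooth, $K$ odd and $K(z)=0$ for $|z|\geq r$.
Assume that $\omega$ contains a ball of radius $r$ and the section
$\{x^{(1)}=0\}$, and that $v^{(1)}>0$ on $\omega^c$. Then (b), (c) and (d) hold
for every $m>0$.
\end{corollary}

\subsection{Infimum time for interacting crowds}

We now fix the mass $\gamma=m$ and drop Condition \ref{c:range}. Let $T_e$, $T_a$
and $T_{\rm mic}$ be the infima of the times $T$ for which, with some compact
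$Q\subset\omega$, one has respectively $(\mathrm E)$, $(\mathrm A)$, and
$(\mathrm M_n)$ for all large $n$. The infimum of the empty set is $+\infty$. We
compare these times with a problem that involves finitely many points and no
control field.

\begin{definition}
Let $Q$ be compact. A \emph{$Q$-plan} of duration $T$ consists of finitely many
weights $m_i>0$, with $\sum m_i\leq m$, and right-continuous \emph{routes}
$x_i:[0,T]\to\T^d$ with the following properties.
\begin{itemize}
\item Each route has finitely many jumps. They occur in $(0,T)$ and go from a
point of $Q$ to a point of $Q$.
\item Between jump times, $\dot x_i=V[\bar\mu_t](x_i)$, where
$\bar\mu_t:=\sum_jm_j\delta_{x_j(t)}$.
\end{itemize}
Several routes may occupy the same point. The plan \emph{gathers} $\bar\mu_0$ if
$x_i(T)\in Q$ for all $i$.

The \emph{gathering time} $G_+$ is the infimum of the $T$ for which there is a
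compact $Q\subset\omega$ such that every finitely supported measure of mass $m$
is gathered by a $Q$-plan of duration $T$. We define $G_-$ in the same way, with
$-V$ in place of $V$.
\end{definition}

For a Lipschitz field $v$, let $\theta(v)$ be the supremum of the lengths of the
time intervals that an integral curve of $v$ spends outside $\omega$. By
compactness, $\theta(v)$ is finite exactly when every complete integral curve
meets $\omega$. An uncontrolled crowd of mass $\gamma$ concentrated at one point
follows the field
\[
v_\gamma(x):=V[\gamma\delta_x](x).
\]

\begin{theorem}[Infimum time]\label{th:time}
Assume Condition \ref{c:reg}. Each $T_*\in\{T_{\rm mic},T_e,T_a\}$ satisfies
\begin{equation}\label{main}
\theta(v_m)+\max\{G_+,G_-\}\ \leq\ T_*\ \leq\ G_++G_- .
\end{equation}
In particular, the three times are finite if and only if $G_+$ and $G_-$ are, and
they agree within a factor two. If $\min\{G_+,G_-\}\leq\theta(v_m)$, they are all
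equal to $G_++G_-$.
\end{theorem}

Theorem \ref{th:time} is proved in Section \ref{s:time}. When $G_\pm$ are finite,
\eqref{main} gives $G_\pm\geq\theta(v_m)$. Hence $T_*\geq2\theta(v_m)$ in all
cases. This bound is attained by models in which agents slow down with the
averaged density, as in \cite{CHM}.

\begin{corollary}[Slow-down models]\label{co:slow}
Let $V[\mu]=\lambda(\eta*\mu)\,v$, where $v,\eta,\lambda$ are smooth,
$0\leq\eta\leq\eta(0)$, and $\lambda\geq0$ is nonincreasing. Then
\[
T_{\rm mic}=T_e=T_a=\frac{2\,\theta(v)}{\lambda(m\,\eta(0))},
\]
where the right-hand side is $+\infty$ if the denominator vanishes.
\end{corollary}

For the aggregation equation with a constant drift, the linear geometric
condition remains the right one, whatever the sign and strength of a short-range
potential.

\begin{corollary}[Aggregation equation]\label{co:agg}
Let $V[\mu]=v-\nabla W*\mu$ with $v$ constant, $W$ smooth and even, and
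$\nabla W(z)=0$ for $|z|\geq r$. Assume that $\omega$ contains a closed ball of
radius $r$. Let $m>0$ be arbitrary.
\begin{enumerate}
\item[(i)] The times $T_*$ are finite if and only if $\theta(v)<\infty$. In that
case, with $C$ depending only on $v,\omega,r$,
\[
2\theta(v)\leq T_*\leq C\big(1+m\osc W+\log(1+m\|\nabla W\|_\infty)\big).
\]
\item[(ii)] Suppose also that $v=e_1$, that $\omega=I\times\T^{d-1}$ for an open
arc $I$, and that $z^{(1)}\partial_1W(z)$ does not change sign on $B(0,r)$. Then
$T_{\rm mic}=T_e=T_a=G_++G_-$.
\end{enumerate}
\end{corollary}

Item (ii) covers radial potentials that are purely attractive or purely
repulsive.

\begin{remark}
Our times are uniform over all pairs of configurations. Unlike \cite{DMR20}, we
give no formula for a prescribed pair. We also leave open whether the three times
always coincide.
\end{remark}

The proofs use several known ideas. Storing the crowd in $\omega$, where it can be
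moved arbitrarily fast, comes from \cite{DMR19,DMR20}. Deducing global
controllability from a unique continuation property, by compactness and time
reversal, is in the spirit of \cite{DLZ}. Fixed points on the transporting field
are used in \cite{Coron,Glass}, and recovering a velocity from a path of positive
densities is Moser's method \cite{Moser}. The two main steps here are Proposition
\ref{p:sweep}, which gathers all finite crowds in a uniform time, and Proposition
\ref{p:shadow}, which turns a single finite plan into an exact control for
\eqref{macro}.

Section \ref{s:pre} collects stability estimates. Section \ref{s:micro} treats
microscopic models. Section \ref{s:macro} treats macroscopic models and contains
the proofs of both theorems. The corollaries are proved in Section \ref{s:ex}.

\section{Flows, plans and stability}\label{s:pre}

\subsection{Well-posedness of System \eqref{macro}}

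We write $|x-y|$ for the distance on $\T^d$, and $Q^r:=\{x:d(x,Q)\leq r\}$. The
norm $\|\cdot\|_*$ is at most the total variation norm. It metrizes weak
convergence on $\mathcal M$, which is compact. On measures of equal mass it is
equivalent to the Wasserstein distance $W_1$.

We denote by $\Phi^w_{s,t}$ the flow of a field $w$ from time $s$ to time $t$,
and by $\#$ the push-forward. It is classical \cite{Dob,PiR} that, under
Condition \ref{c:reg}, System \eqref{macro} has a unique weakly continuous
solution for each $Q$-control and each initial datum in $\mathcal M$. It is given
by $\mu_t=\Psi_t\#\mu_0$, where $\Psi_t$ is the flow of $V[\mu_t]+u(t,\cdot)$.

If $x,y$ are integral curves of $w,\bar w$ and $\Lip\bar w_t\leq L$, Gronwall's
lemma gives
\begin{equation}\label{gron}
|x(t)-y(t)|\leq e^{L|t-s|}\Big(|x(s)-y(s)|
+\Big|\int_s^t\|w_\tau-\bar w_\tau\|_\infty\,d\tau\Big|\Big).
\end{equation}
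Time reversal turns solutions and plans for $V$ into solutions and plans for
$-V$. It preserves Conditions \ref{c:reg}, \ref{c:geo} and \ref{c:range}.

\subsection{Two stability lemmas}

The next two lemmas require no bound on the controls or on the number of jumps.

\begin{lemma}\label{l:avoid}
Let $\nu$ be an uncontrolled solution such that $\supp\nu_t\cap Q=\varnothing$
for all $t\in[0,T]$. Let $\mu^k$ be solutions with $Q$-controls, of the same mass
as $\nu$. If $\mu^k_0\to\nu_0$, then $\mu^k_T\to\nu_T$.
\end{lemma}

\begin{proof}
We use Dobrushin's coupling argument. Let $\Psi^k_t$ and $\Phi_t$ be the flows of
$\mu^k$ and $\nu$. The union of the supports of the $\nu_t$ is compact, so it
lies at a distance $r>0$ from $Q$. There are $\eps_k\to0$ and couplings of
$\mu^k_0$ with $\nu_0$ that give mass at most $\eps_k$ to $\{|x-y|>\eps_k\}$. The
function
\[
D_k(t):=\max\{|\Psi^k_t(x)-\Phi_t(y)|:\ y\in\supp\nu_0,\ |x-y|\leq\eps_k\}
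\]
is continuous, and $\|\mu^k_t-\nu_t\|_*\leq mD_k(t)+2\eps_k$. As long as $D_k<r$,
the control vanishes at the points $\Psi^k_t(x)$ involved, and so
\[
D_k(t)\leq\eps_k+L\int_0^t\big((1+m)D_k(s)+2\eps_k\big)\,ds .
\]
Thus $D_k=O(\eps_k)$ on all of $[0,T]$ for $k$ large.
\end{proof}

\begin{lemma}\label{l:plan}
There is $C_0=C_0(L,m,T)$ with the following property. Let $\bar w$ be a bounded
field on $[0,T]$, measurable in $t$ and $L$-Lipschitz in $x$. Let $y_i$ be
finitely many right-continuous curves that follow $\bar w$, except for finitely
many jumps from $Q$ to $Q$ in $(0,T)$. Let $m_i>0$ with $\sum m_i\leq m$, and
assume that
\[
\Big\|\bar w_t-V\Big[\sum_im_i\delta_{y_i(t)}\Big]\Big\|_\infty\leq\delta
\qquad\text{for all }t .
\]
If $|z_i-y_i(0)|\leq\delta$ for all $i$, then there is a $Q^{C_0\delta}$-plan
$(m_i,x_i)$ with $x_i(0)=z_i$ and $|x_i-y_i|\leq C_0\delta$ on $[0,T]$.
\end{lemma}

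\begin{proof}
Start from the $z_i$ and solve $\dot x_i=V[\bar\mu_t](x_i)$, resetting $x_i(t)$
to $y_i(t)$ whenever $y_i$ jumps. Put $D:=\max_i|x_i-y_i|$. Then
$\|V[\bar\mu_t]-\bar w_t\|_\infty\leq\delta+LmD(t)$. Apply \eqref{gron} from the
last jump of $y_i$, or from time $0$. This gives
\[
D(t)\leq e^{LT}\Big((1+T)\delta+Lm\int_0^tD(s)\,ds\Big),
\]
hence $D\leq C_0\delta$. In particular, each jump of $x_i$ starts in
$Q^{C_0\delta}$ and ends in $Q$.
\end{proof}

\subsection{The divergence equation}

For a compact set $F$, let $\mathcal Z(F)$ be the space of smooth functions with
support in $F$ and zero integral, with the $C^\infty$ topology. The next lemma is
classical, see \cite{Moser}. A proof is given in the Appendix.

\begin{lemma}\label{l:div}\
\begin{enumerate}
\item[(i)] Let $U_1,\dots,U_N$ be nonempty open sets whose union is connected and
contains $F$. There are compact sets $F_i\subset U_i$ and continuous linear maps
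$S_i:\mathcal Z(F)\to\mathcal Z(F_i)$ such that $\sum_iS_if=f$.
\item[(ii)] If $F\subset\omega$, there are a compact set $Q'\subset\omega$ and a
continuous linear map $\mathcal R$, from $\mathcal Z(F)$ to the smooth fields
supported in $Q'$, such that $\nabla\cdot\mathcal Rf=f$.
\end{enumerate}
\end{lemma}

\section{Gathering and control of microscopic models}\label{s:micro}

We first describe an explicit plan. Fix $a\in\omega$ and an integer $k$ such that
$(1+L)/k\leq d(a,\omega^c)$, and set
\[
Q_k:=\{x:d(x,\omega^c)\geq1/k\}\supset\overline B(a,L/k).
\]
In the \emph{$k$-sweep} of a finite weighted crowd, all the agents lying in $Q_k$
jump to $a$ at each time $j/k$, $j\geq1$. An agent is \emph{parked} from the
first such time at which it lies in $Q_k$, and \emph{free} before. Speeds are at
most $L$, so for $t\geq1/k$,
\begin{equation}\label{sweep}
|x_i(t)-a|\leq\frac Lk\ \text{ if $i$ is parked},\qquad
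d(x_i(t),\omega^c)\leq\frac{1+L}k\ \text{ if $i$ is free}.
\end{equation}
Stopped at any time after all agents are parked, the sweep is a gathering
$Q_k$-plan with one route per agent.

\begin{proposition}\label{p:sweep}
Assume Conditions \ref{c:reg}, \ref{c:geo} and \ref{c:range}, and let $a$ be as
in Condition \ref{c:range}. There is $k$ such that, in the $k$-sweep of any
finite weighted crowd of mass at most $m$, all agents are parked at time
$2k^2+1$.
\end{proposition}

\begin{proof}
Suppose that, for every large $k$, some crowd has an agent that is still free at
time $2k^2+1$. Let $\bar\mu^k_t$ be the measure of this crowd. We shall construct
a crowd that hides.

Divide $(1,2k^2+1]$ into $k$ intervals of length $2k$. In one of them, say
$(t_k-k,t_k+k]$, the agents that become parked have total weight at most $m/k$.
Let $c_k$ be the weight of the agents already parked at time $t_k-k$. Consider
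the agents still free at time $t_k+k$. For $|t|\leq k$, let $\nu^k_t$ be their
weighted empirical measure at time $t_k+t$, and let $y_k(t)$ be the position of a
fixed one of them. By \eqref{sweep},
\begin{equation}\label{window}
\|\bar\mu^k_{t_k+t}-\nu^k_t-c_k\delta_a\|_*\leq m(1+L)/k,\qquad|t|\leq k .
\end{equation}

The curves $\nu^k$ are $mL$-Lipschitz and the curves $y_k$ are $L$-Lipschitz.
Along a subsequence, $c_k\to c$, while $\nu^k\to\nu$ and $y_k\to y$ locally
uniformly on $\R$. By \eqref{window}, the fields $V[\bar\mu^k_{t_k+t}]$ converge
locally uniformly to $w_t:=V[\nu_t+c\delta_a]$. By \eqref{gron},
$\nu_t=\Phi^w_{0,t}\#\nu_0$ and $y$ is an integral curve of $w$.

By \eqref{sweep}, both $y(t)$ and $\supp\nu_t$ lie in $\omega^c$ for all $t$. On
this set $w_t=V[\nu_t]$, by Condition \ref{c:range}. Hence $\nu$ is an
uncontrolled solution on $\R$ with $\nu_t(\omega)=0$ for all $t$. Condition
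\ref{c:geo}(ii) forces $\nu=0$. But then $y$ is an integral curve of $V[0]$ that
avoids $\omega$, against Condition \ref{c:geo}(i).
\end{proof}

In the definition of $G_+$, an atom may be shared among several routes. The
microscopic model cannot split an agent, but this does not matter when $n$ is
large.

\begin{proposition}\label{p:large}
Let $Q\subset\omega$ be compact. Suppose that every finitely supported measure of
mass $m$ is gathered by a $Q$-plan of duration $T$. Then there are a compact
$\widetilde Q\subset\omega$ and $n_0$ such that every configuration of
$n\geq n_0$ agents of weight $m/n$ is gathered by a $\widetilde Q$-plan of
duration $T$ with one route per agent.
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $\widetilde Q:=Q^{C_0\delta}\subset\omega$. Partition
$\T^d$ into finitely many nonempty sets $A_j$ of diameter at most $\delta$, and
pick $z_j\in A_j$. Choose finitely many vectors $c=(c_j)$, with positive entries
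of sum $m$, such that every nonnegative vector of sum $m$ is within $\delta/(2L)$
of one of them in $\ell^1$. For each of them fix a plan that gathers
$\sum c_j\delta_{z_j}$. Let $N$ bound the number of routes of these plans.

Take a configuration with $n_j$ agents in $A_j$. Choose $c$ within $\delta/(2L)$
of $(n_jm/n)_j$, and consider its plan. Assign the agents of $A_j$ to the routes
that start at $z_j$, so that the number $n'_i$ assigned to the route of weight
$m_i$ satisfies $|n'_i-n_jm_i/c_j|\leq1$. For $n\geq2LNm/\delta$,
\[
\sum_i\Big|\frac{n'_im}n-m_i\Big|\leq\frac{Nm}n+\frac\delta{2L}\leq\frac\delta L .
\]
Now apply Lemma \ref{l:plan} with the field of the plan as $\bar w$, taking for
each agent its assigned route as reference curve.
\end{proof}

We next replace jumps by controls.

\begin{proposition}\label{p:micro}
For every compact $Q\subset\omega$ there is a compact $Q'\subset\omega$ with the
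following property. Let $X^0,X^1$ be configurations of $n$ agents of weight
$\gamma/n$. Suppose that $X^0$ is gathered by a $Q$-plan of duration $T_+$, and
$X^1$ by a $Q$-plan for $-V$ of duration $T_-$, both with one route per agent.
Then, for every $T>T_++T_-$, a $Q'$-control steers $X^0$ exactly to $X^1$ at time
$T$.
\end{proposition}

\begin{proof}
Take a connected open set $\omega'\supset Q$ whose closure $Q'$ lies in $\omega$.

\textbf{Step 1: motions inside $\omega'$.}
Let $Y,Y'$ be configurations such that, for each $i$, either $y_i=y'_i$ or both
points lie in $\omega'$. Since $d\geq2$, the space of configurations in $\omega'$
is connected. So there is a smooth path of configurations $(z_i(s))_{s\in[0,1]}$
from $Y$ to $Y'$, along which the points outside $\omega'$ are fixed and the
others stay in $\omega'$. Let $\chi$ be a smooth cutoff with $\chi(0)=1$ and
sufficiently small support. The field
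\[
Z(s,x):=\sum_{y_i\in\omega'}\chi(x-z_i(s))\,\dot z_i(s)
\]
is supported in $\omega'$, and all the $z_i$ are integral curves of it. Apply the
control $h^{-1}Z(t/h,x)$ on $[0,h]$, starting from $Y$. In the variable $s=t/h$
the velocities are $Z+O(h)$. Hence the final configuration tends to $Y'$ as
$h\to0$.

If all the points lie in $\omega'$, then $Y'$ can be reached exactly in any
positive time. Indeed, reparametrize the path and use
\[
u(t,x):=\sum_i\chi(x-z_i(t))\Big(\dot z_i(t)
-V\Big[\frac\gamma n\sum_j\delta_{z_j(t)}\Big](z_i(t))\Big).
\]

\textbf{Step 2: following a plan.}
Let $X(t)$ be the plan that gathers $X^0$. Let $s_1<\dots<s_N$ be its jump times,
and put $s_{N+1}:=T_+$. We claim that $X(s_j^-)$ is a limit of configurations
reachable from $X^0$ at time $s_j$. For $j=1$, use $u=0$.

Let $Y$ be reachable at time $s_j$ and close to $X(s_j^-)$. Its points are
distinct, because flows are injective, and the agents that have to jump lie in
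$\omega'$. Changing only their positions, we obtain a configuration $Y'$ close to
$X(s_j)$ to which Step 1 applies. Use the fast control on $[s_j,s_j+h]$, and then
$u=0$. By continuous dependence, the configuration at time $s_{j+1}$ is as close
to $X(s_{j+1}^-)$ as we wish. This proves the claim.

Thus all agents can be brought into $\omega'$ at time $T_+$. By time reversal,
$X^1$ is reachable in time $T_-$ from some configuration contained in $\omega'$.
Step 1 joins these two configurations in the remaining time.
\end{proof}

\section{Controllability and infimum time for macroscopic models}\label{s:macro}

\subsection{From plans to densities}

We attach small packets of mass to the routes of a plan. Up to a time $\sigma$,
the packets are transported forward from the initial density. After $\sigma$,
they are transported backward from the target. The target is therefore attained
whatever the transporting field is, and it remains to make this field consistent
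with the crowd.

\begin{proposition}\label{p:shadow}
Let $T>0$ and let $Q\subset\omega$ be compact. There are $\delta>0$ and a compact
$Q'\subset\omega$, depending only on $T,Q,\omega,L,m$, with the following
property.

Let $(m_i,x_i)$ be a $Q$-plan of duration $T$ whose routes all lie in $Q$ at some
time $\sigma\in(0,T)$. Let $p_i,q_i\geq0$ be smooth functions of integral $m_i$,
supported in $\overline B(x_i(0),\delta)$ and $\overline B(x_i(T),\delta)$
respectively. Assume that $\rho^0:=\sum p_i$ and $\rho^1:=\sum q_i$ are positive
on $\T^d$. Let $\mu^0\geq0$ be a density of the same mass with
$\|\mu^0-\rho^0\|_{L^1}\leq\delta$. Then there is a $Q'$-control, continuous in
$t$ and smooth in $x$, for which the solution of \eqref{macro} starting from
$\mu^0$ satisfies
\[
\|\mu_T-\rho^1\|_{L^1}=\|\mu^0-\rho^0\|_{L^1}.
\]
\end{proposition}

\begin{proof}
Choose $r>0$ with $Q^r\subset\omega$. Let $Q'$ and $\mathcal R$ be given by Lemma
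\ref{l:div}(ii) for $F=Q^r$. Set
\[
\kappa:=2L(1+me^{LT}),\qquad\delta:=\frac r3\,e^{-(L+\kappa)T}.
\]
Write $\bar w_t:=V[\bar\mu_t]$ for the field of the plan.

\textbf{Step 1: a set of fields.}
The \emph{stops} of a route are its jump times and the time $\sigma$. They divide
$[0,T]$ into closed intervals, called the \emph{legs} of the route. At an
endpoint of a leg, the value of the route means its limit from inside the leg. If
the endpoint is a stop, this value lies in $Q$.

Let $\Sigma$ be the union of the intervals $(s-h,s+h)$ over all the stops $s$ of
all the routes. Take $h>0$ so small that distinct intervals have disjoint
closures contained in $(0,T)$, and that
\begin{equation}\label{Sigma}
2L|\Sigma|\leq\delta .
\end{equation}
In particular $Lh\leq\delta$. Put $\ell(t):=t$ for $t<\sigma$ and $\ell(t):=T-t$
for $t>\sigma$.

Let $\mathcal X$ be the set of continuous fields $w$ on $[0,T]\times\T^d$ such
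that every $w_t$ satisfies the bounds \eqref{bounds}, and
\begin{equation}\label{tube}
\|w_t-\bar w_t\|_\infty\leq\kappa\delta\,e^{\kappa\ell(t)}\qquad
\text{for }t\notin\Sigma .
\end{equation}
This set is convex, and closed for the uniform norm. It is nonempty, since it
contains the field obtained from $\bar w$ by affine interpolation across each
component of $\Sigma$.

\textbf{Step 2: a path of densities.}
Let $w\in\mathcal X$. The function $g^w:=\rho^1-\Phi^w_{0,T}\#\rho^0$ has zero
integral, and it is bounded in $C^\infty$ uniformly in $w$. Let $S_i$ be given by
Lemma \ref{l:div}(i) for the cover of $\T^d$ by the sets $\{q_i>0\}$. The
functions $S_ig^w$ are uniformly bounded and are supported in a fixed compact
subset of $\{q_i>0\}$. We can therefore fix $\eps\in(0,1)$, independent of $w$,
such that $2\eps m\leq\delta$ and
\[
q^w_i:=(1-\eps)q_i+\eps S_ig^w\geq0\qquad\text{for all }i .
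\]

Let $J$ be a leg of route $i$. Let $t_J$ be its left endpoint if
$J\subset[0,\sigma]$, and its right endpoint otherwise. We choose a smooth
function $g_{iJ}\geq0$ of integral $(1-\eps)m_i$, supported in
$\overline B(x_i(t_J),\delta)$. For the first leg we take $(1-\eps)p_i$, and for
the last leg $q^w_i$. For the other legs we take any such function, independent
of $w$. Define the packet
\[
\rho_{iJ}(t):=\Phi^w_{t_J,t}\#g_{iJ},\qquad t\in[0,T].
\]

For each $i$, fix smooth functions $\chi_{iJ}(t)\geq0$ with $\sum_J\chi_{iJ}=1$.
We require $\chi_{iJ}$ to equal the indicator of $J$, except at distance less
than $h$ from those endpoints of $J$ that are stops. Set
\[
\rho_t:=\eps\,\Phi^w_{0,t}\#\rho^0+\sum_{i,J}\chi_{iJ}(t)\,\rho_{iJ}(t).
\]
Because of the first term, $\rho$ has a positive lower bound that does not depend
on $w$. Moreover $\rho_0=\rho^0$ and
\[
\rho_T=\eps\,\Phi^w_{0,T}\#\rho^0+(1-\eps)\rho^1+\eps g^w=\rho^1 .
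\]
Finally,
\begin{equation}\label{source}
\partial_t\rho+\nabla\cdot(w\rho)=f,\qquad
f_t:=\sum_{i,J}\chi'_{iJ}(t)\,\rho_{iJ}(t).
\end{equation}
The packets of a route have equal masses and $\sum_J\chi'_{iJ}=0$. Hence
$\int f_t=0$.

\textbf{Step 3: location of the packets.}
Let $J\subset[0,\sigma]$ and $t\in J$. By \eqref{Sigma} and \eqref{tube},
\[
\int_{t_J}^t\|w_s-\bar w_s\|_\infty\,ds\leq2L|\Sigma|
+\int_0^t\kappa\delta e^{\kappa s}\,ds\leq\delta e^{\kappa t}.
\]
If $J\subset[\sigma,T]$, the integral over $[t,t_J]$ is likewise at most
$\delta e^{\kappa(T-t)}$. By \eqref{gron}, for $t$ in the interior of $J$,
\begin{equation}\label{radius}
\supp\rho_{iJ}(t)\subset\overline B\big(x_i(t),\,2\delta e^{LT}e^{\kappa\ell(t)}\big).
\end{equation}
This radius is at most $2r/3$. By continuity, at an endpoint of $J$ that is a
stop, the packet is supported in $Q^{2r/3}$. In a time $h$ it moves by at most
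$Lh\leq r/3$. Thus $f_t\in\mathcal Z(Q^r)$ for all $t$, and we can define
\[
u^w(t,\cdot):=-\frac{\mathcal Rf_t}{\rho_t}.
\]
This is a $Q'$-control, continuous in $t$, and it is bounded in each $C^k$ norm
uniformly in $t$ and $w$. By \eqref{source}, $\rho$ solves the linear continuity
equation with velocity $w+u^w$. So $\rho_t=\Psi^w_t\#\rho^0$, where $\Psi^w$ is
the flow of $w+u^w$. Setting $\mu^w_t:=\Psi^w_t\#\mu^0$, we obtain
\begin{equation}\label{L1}
\|\mu^w_t-\rho_t\|_{L^1}=\|\mu^0-\rho^0\|_{L^1}\leq\delta .
\end{equation}

\textbf{Step 4: the fixed point.}
Define $\mathcal N(w)_t:=V[\mu^w_t]$. These fields satisfy \eqref{bounds}. Since
the $u^w$ are uniformly bounded, the $\mathcal N(w)$ are Lipschitz in $(t,x)$
uniformly in $w$. So $\mathcal N(\mathcal X)$ is relatively compact.

Let $t\notin\Sigma$. Each route then contributes to $\rho_t$ only the packet of
the leg that contains $t$. By \eqref{radius} and \eqref{L1},
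\[
\|\mu^w_t-\bar\mu_t\|_*\leq\delta+2\eps m+2m\delta e^{LT}e^{\kappa\ell(t)}
\leq\frac\kappa L\,\delta e^{\kappa\ell(t)} .
\]
Hence $\mathcal N(w)$ satisfies \eqref{tube}, and $\mathcal N$ maps $\mathcal X$
into itself.

The map $\mathcal N$ is continuous. Indeed, by \eqref{bounds} and interpolation,
uniform convergence in $\mathcal X$ implies convergence in $C([0,T];C^k)$ for
every $k$. The flows $\Phi^w_{s,t}$ then converge in every $C^k$, uniformly in
$s$ and $t$, and so do $\rho$, $f$ and $u^w$. Therefore $\Psi^w$ and
$\mathcal N(w)$ converge uniformly.

Schauder's theorem gives $w\in\mathcal X$ with $w_t=V[\mu^w_t]$. For this $w$,
the curve $\mu^w$ is the solution of \eqref{macro} with control $u^w$. We
conclude by \eqref{L1} at $t=T$.
\end{proof}

\begin{corollary}\label{co:macro}
Let $Q\subset\omega$ be compact and let $T>T_++T_-$. Suppose that every finitely
supported measure of mass $\gamma$ is gathered by a $Q$-plan of duration $T_+$,
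and by a $Q$-plan for $-V$ of duration $T_-$. Then $(\mathrm E)$ and
$(\mathrm A)$ hold at time $T$ for the mass $\gamma$, with a compact set
$Q'\subset\omega$ that does not depend on $\gamma$.
\end{corollary}

\begin{proof}
Enlarge $Q$ so that it contains a ball $\overline B(b,r_0)$, and take
$\delta,Q'$ from Proposition \ref{p:shadow}. Let $(\varphi_j)$ be a finite smooth
partition of unity with $\varphi_j\not\equiv0$ and
$\supp\varphi_j\subset\overline B(z_j,\delta)$, the points $z_j$ being distinct.
Let $\rho^0,\rho^1$ be smooth positive densities of mass $\gamma$, and put
$c^l_j:=\int\varphi_j\rho^l$ for $l=0,1$.

On $[0,T_+]$, take a plan that gathers $\sum c^0_j\delta_{z_j}$. On $[T-T_-,T]$,
take the time reversal of a plan for $-V$ that gathers $\sum c^1_j\delta_{z_j}$.
For each pair of routes, one from each plan, with weights $\alpha$ and $\beta$,
create a route of weight $\alpha\beta/\gamma$ that follows both. In between, all
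routes jump to $b$ at time $T_+$, and again at intervals of at most $r_0/L$. At
time $T-T_-$ they jump to their starting points in the second plan.

This is a $Q$-plan $(m_i,x_i)$ whose routes lie in $Q$ at $\sigma=T_+$. If
$x_i(0)=z_j$ and $x_i(T)=z_{j'}$, set
\[
p_i:=\frac{m_i}{c^0_j}\,\varphi_j\rho^0,\qquad
q_i:=\frac{m_i}{c^1_{j'}}\,\varphi_{j'}\rho^1 .
\]
Then $\sum p_i=\rho^0$ and $\sum q_i=\rho^1$. Proposition \ref{p:shadow} with
$\mu^0=\rho^0$ gives $(\mathrm E)$.

For $(\mathrm A)$, let $\mu^0,\mu^1$ be densities of mass $\gamma$ and let
$0<\zeta\leq\delta$. Choose $\rho^l$ smooth and positive, of mass $\gamma$, with
$\|\mu^l-\rho^l\|_{L^1}\leq\zeta$. The proposition gives
$\|\mu_T-\mu^1\|_{L^1}\leq2\zeta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:geo}}\label{s:geo}

For necessary conditions we use only the following weak property of
$(T,Q,\gamma)$.
\begin{itemize}
\item[$(\mathrm D)$] For all measures $\nu^0,\nu^1$ of mass $\gamma$, there are
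solutions $\mu^k$ of mass $\gamma$, with $Q$-controls, such that
$\mu^k_0\to\nu^0$ and $\mu^k_T\to\nu^1$.
\end{itemize}
By density, $(\mathrm D)$ follows from $(\mathrm E)$, from $(\mathrm A)$, and
from $(\mathrm M_n)$ for all large $n$. It holds for $V$ if and only if it holds
for $-V$. Together with Lemma \ref{l:avoid}, applied with a target
$\nu^1\neq\nu_T$, it implies that
\begin{equation}\label{meet}
\begin{array}{c}
\text{the support of every uncontrolled solution of mass $\gamma$}\\
\text{meets $Q$ at some time in $[0,T]$.}
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:geo}]
Assume (a), and apply Proposition \ref{p:sweep} to $V$ and to $-V$. We obtain a
compact $Q\subset\omega$ and times $T_\pm$ such that every finite weighted crowd
of mass at most $m$ is gathered by a $Q$-plan for $\pm V$ of duration $T_\pm$,
with one route per agent. For any $T>T_++T_-$, Proposition \ref{p:micro} gives
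(b), and Corollary \ref{co:macro} gives (c) and (d).

Conversely, each of (b), (c) and (d) gives \eqref{meet} for all $\gamma\in(0,m]$,
with the same $T$ and $Q$. Since $Q\subset\omega$ and $\omega$ is open, this
proves Condition \ref{c:geo}(ii). Suppose that an integral curve $y$ of $V[0]$
avoids $\omega$. We have $\|v_\gamma-V[0]\|_\infty\leq L\gamma$. By \eqref{gron},
for $\gamma$ small, the integral curve $y_\gamma$ of $v_\gamma$ starting at
$y(0)$ avoids $Q$ on $[0,T]$. Then the uncontrolled solution
$\gamma\delta_{y_\gamma(t)}$ contradicts \eqref{meet}. This proves Condition
\ref{c:geo}(i).
\end{proof}

\begin{remark}[Critical mass]\label{r:crit}
Suppose that Conditions \ref{c:reg} and \ref{c:range} hold for every $m$, and
that Condition \ref{c:geo}(i) holds. Let $m_c$ be the infimum of the masses of
the nonzero uncontrolled solutions on $\R$ that avoid $\omega$. By Theorem
\ref{th:geo}, every mass below $m_c$ is controllable in the three senses.

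If $m_c<\infty$, take such solutions with masses tending to $m_c$, and a
characteristic in the support of each. As in Proposition \ref{p:sweep}, they have
a limit, which has mass $m_c$ and avoids $\omega$. So does the limiting
characteristic, and item (i) then gives $m_c>0$. By \eqref{meet}, property
$(\mathrm D)$ fails at the mass $m_c$ for all $T$ and $Q$.
\end{remark}

\subsection{Proof of Theorem \ref{th:time}}\label{s:time}

\begin{proof}[Proof of Theorem \ref{th:time}]
We first prove the \textbf{upper bound}. Let $T>G_++G_-$. Choose durations
$T_\pm$ as in the definition of $G_\pm$, with $T_++T_-<T$, and let $Q$ be the
union of the two compact sets. Corollary \ref{co:macro} gives $T_e,T_a\leq T$.
Propositions \ref{p:large} and \ref{p:micro} give $T_{\rm mic}\leq T$.

We now prove the \textbf{lower bound}. By time reversal, it is enough to show
that $(\mathrm D)$ for $(T,Q,m)$ implies $\theta(v_m)+G_+\leq T$.

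\textbf{Step 1: concentrating the crowd before the final time.}
Let $y$ be an integral curve of $v_m$ that stays outside $\omega$ during a closed
interval of length $\theta'\geq0$. After a time shift, this interval is
$[T-\theta',T]$. By \eqref{meet}, $y$ meets $Q$ during $[0,T]$. The last time
$t_1$ in $[0,T]$ at which it does so satisfies $t_1<T-\theta'$. Since $\omega$ is
open, there is $s\in(t_1,T-\theta')$ with $b:=y(s)\in\omega$. Fix $r>0$ such that
\[
\widehat Q:=(Q\cup\{b\})^r\subset\omega .
\]
We shall prove that every finitely supported measure
$\bar\mu=\sum c_j\delta_{z_j}$ of mass $m$, with $c_j>0$, is gathered by a
$\widehat Q$-plan of duration $s$. This gives $G_+\leq T-\theta'$, and the lower
bound follows by taking the supremum over $\theta'$.

By $(\mathrm D)$, there are controlled solutions with $\mu^k_0\to\bar\mu$ and
$\mu^k_T\to m\delta_{y(T)}$. The curve $y$ avoids $Q$ on $[s,T]$. Lemma
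\ref{l:avoid}, applied backward in time, gives $\mu^k_s\to m\delta_b$.

\textbf{Step 2: sampling the solution.}
Let $C_0=C_0(L,m,s)$. Choose $\delta>0$ such that $(C_0+2)\delta\leq r$ and the
balls $B(z_j,\delta)$ are disjoint. Put $\zeta:=\delta/(L(1+2m))$. With $\Psi^k$
the flow of $\mu^k$, let
\[
A^k_j:=\{x\in B(z_j,\delta):\ |\Psi^k_s(x)-b|<\delta\}.
\]
Then $\mu^k_0(A^k_j)\to c_j$. Fix $k$ so large that
\[
\widetilde\mu:=\sum_j\frac{c_j}{\mu^k_0(A^k_j)}\,\mu^k_0\big|_{A^k_j}
\]
is within $\zeta$ of $\mu^k_0$ in total variation. From now on we omit $k$. Let
$u$ be the control, and let $\bar w_t:=V[\mu_t]$.

Partition each $A_j$ into finitely many Borel cells whose images under $\Psi_t$
have diameter at most $\zeta$ for all $t\leq s$. In each cell of positive
$\widetilde\mu$-mass $m_i$, pick a point $\xi_i$.

\textbf{Step 3: replacing the control by jumps.}
Divide $[0,s]$ into equal steps of length $\tau$, with
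$(2L+\|u\|_\infty)\tau\leq\zeta$. On the step that begins at $l\tau$, let $y_i$
be the integral curve of $\bar w$ starting from $\Psi_{l\tau}(\xi_i)$. Then
$|y_i(t)-\Psi_t(\xi_i)|\leq\zeta$. The curve $y_i$ jumps at the end of a step
only if $\Psi_t(\xi_i)$ met $Q$ during that step. In that case both ends of the
jump lie in $Q^\zeta\subset Q^\delta$. Moreover,
\[
\Big\|\mu_t-\sum_im_i\delta_{y_i(t)}\Big\|_*\leq(1+2m)\zeta=\frac\delta L,\qquad
|y_i(s)-b|\leq2\delta .
\]
Apply Lemma \ref{l:plan}, starting route $i$ at $z_j$ when $\xi_i\in A_j$. We
obtain a plan with initial measure $\bar\mu$. Its jumps lie in
$Q^{(C_0+1)\delta}$, and it ends within $(C_0+2)\delta$ of $b$. It is therefore a
$\widehat Q$-plan that gathers $\bar\mu$.

This proves \eqref{main}. The other assertions follow at once from it.
\end{proof}

\section{Examples}\label{s:ex}

In this section we prove the three corollaries. In each case Condition
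\ref{c:reg} follows from the smoothness of the data. We shall use the following
fact. If $\theta_1>\theta(v)$, there is $\eps>0$ such that
\begin{equation}\label{depth}
\begin{array}{c}
\text{in every closed time interval of length $\theta_1$, each integral curve}\\
\text{of $v$ reaches a distance at least $2\eps$ from $\omega^c$.}
\end{array}
\end{equation}
Indeed, $x\mapsto\max_{0\leq t\leq\theta_1}d(\Phi^v_{0,t}(x),\omega^c)$ is
continuous and positive.

\subsection{Example 1: odd kernels}

\begin{proof}[Proof of Corollary \ref{co:odd}]
Condition \ref{c:range} holds at the center of the ball. Near $\omega^c$, the
coordinate $x^{(1)}$ is a smooth function with values in $(0,1)$. Let
$c:=\min_{\omega^c}v^{(1)}>0$. If an uncontrolled solution $\nu$ avoids $\omega$,
the oddness of $K$ gives
\[
\frac d{dt}\int x^{(1)}d\nu_t=\int v^{(1)}d\nu_t
+\iint K^{(1)}(x-y)\,d\nu_t(x)\,d\nu_t(y)\geq c\,\nu_t(\T^d).
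\]
The integral on the left is bounded and the mass is constant, so $\nu=0$. In the
same way, $x^{(1)}$ would grow at rate at least $c$ along an integral curve of
$v$ avoiding $\omega$. Thus Condition \ref{c:geo} holds, and Theorem \ref{th:geo}
applies.
\end{proof}

\begin{remark}
Condition \ref{c:range} cannot be dropped from Theorem \ref{th:geo}. Take
$v=e_1$, $K(z)=-A\sin(2\pi z^{(1)})e_1$ with $mA>2\sqrt2$, and
$\omega=\{|x^{(1)}|<1/20\}$. The computation above gives Condition \ref{c:geo}.

Consider two agents of weight $m/2$, with lifted first coordinates $\xi$ and
$\xi'$. While $\xi'-\xi\in[1/8,3/8]$, an agent outside $\omega$ moves strictly
toward the other one. During such a period, $\xi'$ can increase and $\xi$ can
decrease by at most $1/10$ each, the width of $\omega$. So the gap cannot grow
from $1/8$ to $3/8$, and by symmetry it cannot go from $-1/8$ to $-3/8$. Hence
$(\mathrm M_2)$ fails at the mass $m$ for all $T$ and $Q$.
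\end{remark}

\subsection{Example 2: slow-down models}

\begin{proof}[Proof of Corollary \ref{co:slow}]
Put $\lambda_m:=\lambda(m\eta(0))$, so that $v_m=\lambda_mv$. If $\lambda_m=0$ or
$\theta(v)=\infty$, then $\theta(v_m)=\infty$ and we are done. Otherwise
$\theta(v_m)=\theta(v)/\lambda_m$.

Let $\theta_1>\theta(v)$, and take $\eps$ as in \eqref{depth}. Perform a
$k$-sweep, with any $a\in\omega$ and with $(1+L)/k\leq\eps$. Since
$\eta*\bar\mu_t\leq m\eta(0)$, a free agent runs along an integral curve of $v$
with a speed factor at least $\lambda_m$. By \eqref{sweep} and \eqref{depth}, it
is parked by the time $1/k+\theta_1/\lambda_m$. Letting $k\to\infty$ and then
$\theta_1\to\theta(v)$, we get $G_+\leq\theta(v_m)$. The same holds for $G_-$.
Theorem \ref{th:time} now gives $T_*=2\theta(v_m)$.
\end{proof}

\subsection{Example 3: the aggregation equation}

\begin{proof}[Proof of Corollary \ref{co:agg}]
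We first prove \textbf{Item (i)}. Since $\nabla W(0)=0$, we have $v_m=v$, and so
$T_*\geq2\theta(v)$. Assume $\theta(v)<\infty$ and set $\theta_1:=\theta(v)+1$.
Let $a$ be the center of the ball. Choose $\eps$ such that \eqref{depth} holds
and $d(a,\omega^c)\geq r+2\eps$. Perform a $k$-sweep with $(1+L)/k\leq\eps$.

Let $t\geq1/k$. By \eqref{sweep}, free agents are at distance at least $r$ from
parked ones, and feel no force from them. By \eqref{sweep} and \eqref{depth}, an
agent that is free on $[t,t+\theta_1]$ satisfies
\begin{equation}\label{dev}
\int_t^{t+\theta_1}|\dot x_i-v|\,ds\geq\eps,\qquad\text{hence}\qquad
\int_t^{t+\theta_1}|\dot x_i-v|^2ds\geq\frac{\eps^2}{\theta_1}.
\end{equation}
Let $M(t)$ be the total weight of the free agents, and let
\[
\mathcal E(t):=\frac12\sum_{i,j\text{ free}}m_im_j\big(W(x_i-x_j)-\min W\big).
\]
Then $0\leq\mathcal E\leq\frac12M^2\osc W$, and $\mathcal E$ does not increase
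when agents are parked. Since $\nabla W$ is odd, between jumps we have
$\dot{\mathcal E}=-\sum_{i\text{ free}}m_i|\dot x_i-v|^2$. By \eqref{dev}, for
every integer $N\geq1$,
\[
M(t+N\theta_1)\leq\frac B{2N}\,M(t)^2,\qquad B:=\frac{\theta_1\osc W}{\eps^2}.
\]
So the bound $M\leq2^{-j}m$ improves to $M\leq2^{-j-1}m$ within a time
$(1+2^{-j}mB)\theta_1$.

Let $j_0\geq0$ be the least integer with
$2^{-j_0}m\|\nabla W\|_\infty\theta_1<\eps$. Once $M\leq2^{-j_0}m$, the first
inequality in \eqref{dev} is impossible, so all agents are parked within a
further time $\theta_1$. Hence
\[
G_+\leq1+(j_0+1+2mB)\theta_1 .
\]
Replacing $(v,W)$ by $(-v,-W)$ gives the same bound for $G_-$. We conclude by
Theorem \ref{th:time}.

We now prove \textbf{Item (ii)}. Identify the complement of $I$ with
$[0,\theta]$, where $\theta=\theta(v)<1-2r$. Take $\eps$ as above, and so small
that $\theta+2\eps<1-r$. For $t\geq1/k$, the free agents have first coordinates
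in $[-\eps,\theta+\eps]$, and they do not interact across $\omega$.

Suppose that $z^{(1)}\partial_1W\geq0$ on $B(0,r)$. A free agent with the
smallest first coordinate then satisfies $\dot x^{(1)}\geq1$. This smallest
coordinate therefore grows at rate at least one, and parking cannot decrease it.
Hence $G_+\leq1/k+\theta+2\eps$. Letting $k\to\infty$ and $\eps\to0$ gives
$G_+\leq\theta$.

For the opposite sign, the same argument applies to $-V$ and the largest first
coordinate. It gives $G_-\leq\theta$. In both cases the last assertion of Theorem
\ref{th:time} applies.
\end{proof}

\appendix
\section{Proof of Lemma \ref{l:div}}

(i) Take $\varphi_i\in C_c^\infty(U_i)$ with $\sum\varphi_i=1$ on $F$, and
$\beta_i\in C_c^\infty(U_i)$ with integral one. Each $U_j$ is linked to $U_1$ by
a chain of overlapping sets of the family. Placing a bump of integral one in each
overlap and telescoping, we can write
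\[
\beta_j-\beta_1=\sum_i\psi_{ij},\qquad\psi_{ij}\in C_c^\infty(U_i),\quad
\int\psi_{ij}=0 .
\]
For $f\in\mathcal Z(F)$, put $c_j:=\int\varphi_jf$ and
\[
S_if:=\varphi_if-c_i\beta_i+\sum_jc_j\psi_{ij}.
\]
Each $S_if$ has zero integral and is supported in a fixed compact subset of
$U_i$. Since $\sum c_j=0$, these functions add up to $f$.

(ii) As $\omega$ is connected, $F$ is covered by finitely many small open cubes
that have closures in $\omega$ and a connected union. By (i), we may assume that
$f$ is supported in one cube $\prod I_k$. Take $\vartheta_k\in C_c^\infty(I_k)$
with integral one. In the coordinates of the cube, set $f_0:=f$ and
\[
f_k:=\vartheta_k(x^{(k)})\int f_{k-1}\,dx^{(k)},\qquad
(\mathcal Rf)^{(k)}:=\int_{-\infty}^{x^{(k)}}(f_{k-1}-f_k),
\]
the last integral being taken in the $k$-th variable. The field $\mathcal Rf$ is
supported in the cube. Its divergence is $f_0-f_d$, and $f_d=0$ because
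$\int f=0$. \qed

\end{document}
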